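# Minimum Time for Controlled Sweeping Processes of Vehicles in Contact: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the pushing of other vehicles can shorten the trip of one vehicle in the sweeping model of a marine fleet. The vehicles are $n$ frictionless planar disks of unit diameter, with freely chosen desired velocities of norm at most one. For the best initial formations at distance at least $d$ from a point target, the minimum time of first arrival is $d\min\{1,\sqrt{\max\{1,d\}/n}\}$ up to absolute factors. For $n\ge2$ and $T\ge1$, the largest possible advance beyond the initial convex hull in time $T$ exceeds $T$ by an amount of order $\min\{(nT^2)^{1/3},n\}$. For a fixed formation and a target receding along a ray, we compute the limit of the time saved exactly.

## I. Introduction and Problem Formulation

Moreau's *sweeping process* [1] describes a point that is kept in a set by normal reactions. Maury and Venel [2] took this set to be the space of nonoverlapping configurations of disks,
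$$A:=\{x=(x^1,\dots,x^n)\in\mathbb R^{2n}\mid |x^i-x^j|\ge1\ \text{ for } i\ne j\}.$$
When the desired velocities are controls, their model becomes
$$\dot x(t)\in-N(x(t);A)+u(t),\qquad |u^i(t)|\le1\quad\text{a.e. on }[0,T],\quad i=1,\dots,n.\tag{1}$$

Cao, Khalil, Mordukhovich, Nguyen, Nguyen and Pereira [3] studied a free-time problem for marine surface vehicles governed by such dynamics. They fix the headings and replace $A$ by a polyhedron describing a single file. In their example one vessel catches up with a slower one and pushes it to the target. The pushed vessel gains speed, but it stays below the desired speed of the pusher. This suggests a question about the full planar model: *can pushing carry a vehicle to its target faster than any vehicle of the fleet could sail there, and by how much?*

Given $x_0\in A$ and a target $\Omega\subset\mathbb R^2$, consider the free-time problem
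$$(P)\qquad\text{minimize } T\ \text{ subject to (1)},\quad x(0)=x_0,\quad x^i(T)\in\Omega\ \text{ for some } i.$$
Denote its infimum by $T(x_0;\Omega)$.

**Definition 1.1.** The *best arrival time* from distance $d$ is
$$\tau(n,d):=\inf\{T(x_0;\{0\})\mid x_0\in A,\ |x_0^j|\ge d\ \text{ for all } j\}.$$
The *advance* $L(n,T)$ is the supremum of
$$\operatorname{dist}\big(x^i(T);\operatorname{co}\{x^1(0),\dots,x^n(0)\}\big)$$
over all solutions of (1) and all $i$.

Without contacts we would have $\tau=d$ and $L=T$. We prove that, up to absolute factors,
$$\tau(n,d)\asymp\frac{d^{3/2}}{\sqrt n}\quad(1\le d\le n),\qquad L(n,T)\asymp n^{1/3}T^{2/3}\quad(1\le T\le n).$$

The developments of [3] in [4]–[6] concern discrete approximations and necessary optimality conditions, most recently for prox-regular sets. Colombo and Palladino [7] characterize minimum time functions of sweeping processes by Hamilton–Jacobi inequalities. We know of no earlier estimate of $\tau$ beyond $d/\sqrt n\le\tau\le d$, whose left side follows from the description of $\dot x$ as a projection of $u$ in [2]. Neither side has the correct order when $1\ll d\ll n$.

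Related effects are known in other settings. Particles squeezed out of nearly straight force chains have large instantaneous velocities in simulations of sheared disks [8]. Reif and Slee [9] reconfigure $n$ attached, extensible robot modules with bounded forces in time of order $\sqrt n$. The closest analogue of our result is static: $n$ frictionless blocks can overhang a table by a distance of order $n^{1/3}$, and no more [10], [11]. We borrow from [11] the view of contacts as local, mean-preserving spreadings of mass.

The main task is to construct a formation that sustains a high speed over a long distance. It is a chain of levers built from the vehicles themselves. Compressed rows of disks tend to buckle, so we construct the motion backward in time. The rows then become strings under tension, and the nonconvex process becomes a convex one.

Section II gives the assumptions, and Section III collects the tools. The results are stated in Section IV and proved in Section V, except for the construction of the formation, which occupies Section VI. Section VII discusses what remains open.

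## II. Standing Assumptions

We write $|\cdot|$ for the Euclidean norm in the plane and $\|\cdot\|$ for that of a configuration. The following are assumed throughout.

- **(H1)** The vehicles are frictionless disks of diameter one, and there are no other obstacles.
- **(H2)** The controls $u^i$ are arbitrary measurable functions with values in the unit disk.
- **(H3)** The target $\Omega$ is nonempty, closed and convex.

By [2, Propositions 2.16 and 2.17], the set $A$ is uniformly prox-regular, and the inclusion in (1) means that a.e.
$$\dot x^i=u^i+\sum_{j\ne i}\lambda_{ij}(x^i-x^j),\qquad \lambda_{ij}=\lambda_{ji}\ge0,\qquad \lambda_{ij}(|x^i-x^j|-1)=0.\tag{2}$$
The distance of a touching pair is at its minimum, so its derivative vanishes at a.e. time of contact. Hence $\langle\dot x-u,\dot x\rangle=0$, which we record as
$$\|2\dot x-u\|=\|u\|\le\sqrt n\quad\text{a.e.}\tag{3}$$

Put $e:=(0,1)$. The *height* of a point $w\in\mathbb R^2$ is $\langle w,e\rangle$.

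## III. Tools of Variational Analysis

Let $\mathcal K$ be a closed convex subset of a Euclidean space, let $\bar y\in\mathcal K$, and let $f$ be a constant vector. The problem
$$\dot y\in f-N(y;\mathcal K),\qquad y(0)=\bar y\tag{4}$$
has a unique Lipschitz solution, and for a.e. $t$
$$\|\dot y(t)\|\le\operatorname{dist}\big(f;N(\bar y;\mathcal K)\big),\qquad\|\dot y(t)\|^2=\langle f,\dot y(t)\rangle.\tag{5}$$
Uniqueness also holds for integrable $f=f(t)$. If $\varphi$ is a finite convex function and $w(\cdot)$ is absolutely continuous, then for a.e. $t$
$$\tfrac{d}{dt}\varphi(w(t))=\langle p,\dot w(t)\rangle\quad\text{for every } p\in\partial\varphi(w(t)).\tag{6}$$
See [12, Chapter III] for these facts.

We also use the multiplier formula for normal cones. It holds for a set given by smooth convex inequalities and affine equations, provided that some point of the set satisfies all the inequalities strictly. Along a trajectory, the multipliers can be chosen measurably; see [13].

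The next lemma says that a string towed in a nearly constant direction stays taut.

**Lemma 3.1.** *Let $\Lambda$ be the closed cone of vectors within $1^\circ$ of $e$, and let $g_1\colon[0,T]\to\Lambda$ be bounded and measurable. Suppose that Lipschitz arcs $y_1,\dots,y_m$ satisfy*
$$\dot y_j=g_{j+1}-g_j\quad\text{a.e.},\qquad g_{m+1}=0,$$
*where, for $2\le j\le m$ and $b_j:=y_j-y_{j-1}$,*
$$b_j(0)=e,\quad |b_j|\le1,\quad g_j=\lambda_jb_j,\quad\lambda_j\ge0,\quad\lambda_j(1-|b_j|)=0.$$
*Then $|b_j(t)|=1$ and $b_j(t)\in\Lambda$ for all $t$ and $2\le j\le m$.*

*Proof.* The system has the form (4) with a time-dependent force. By uniqueness, it suffices to construct one solution with the stated properties.

For unit vectors $b_2,\dots,b_m$, determine the $\lambda_j$ from the linear equations
$$2\lambda_j=\langle g_{j-1}+g_{j+1},b_j\rangle,\qquad 2\le j\le m.$$
Their matrix is $2I-H$, where $H$ is symmetric and tridiagonal, with zero diagonal and off-diagonal entries $\langle b_j,b_{j+1}\rangle$. Since $\|H\|<2$, the solution is smooth in $b$ and linear in $g_1$. If all $b_j\in\Lambda$, the Neumann series shows that all $\lambda_j\ge0$.

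Now solve the equations $\dot b_j=g_{j-1}+g_{j+1}-2g_j$ on the product of unit circles. The right side is the component of $g_{j-1}+g_{j+1}$ orthogonal to $b_j$. When all the $b_j$ lie in $\Lambda$, so does $g_{j-1}+g_{j+1}$. At an endpoint of the unit arc in $\Lambda$, the vector $\dot b_j$ therefore vanishes or points into the arc. Thus the product of these arcs is invariant. Integrating $\dot y_j=g_{j+1}-g_j$ gives the required solution. ∎

## IV. Minimum Time Estimates

The first result holds for every formation and every control.

**Theorem 4.1.** *Let $d_1\le\dots\le d_n$ be the initial distances of the centers from $\Omega$. If a solution of (1) has a center in $\Omega$ at time $T$, then*
$$T\ge\min_{1\le j\le n}\Big\{\frac{d_1+\dots+d_j}{j}-\frac{j-1}{2}\Big\}\tag{7}$$
*and*
$$2d_1\le k-1+T\big(1+\sqrt{n/k}\,\big)\quad\text{for all } k=1,\dots,n.\tag{8}$$

The next two theorems show that (8) has the right order.

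**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $d>0$,*
$$\tfrac12\,\Theta\le\tau(n,d)\le C\,\Theta,\qquad\text{where }\ \Theta:=d\min\Big\{1,\sqrt{\max\{1,d\}/n}\Big\}.$$

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $T\ge1$,*
$$c\min\{(nT^2)^{1/3},\,n\}\le L(n,T)-T\le\min\Big\{(nT^2)^{1/3},\frac{n-1}{2}\Big\}.$$

For distant targets we obtain an exact answer for each initial formation.

**Theorem 4.4.** *Fix $x_0\in A$, and let $\zeta_1\ge\dots\ge\zeta_n$ be the heights of its centers. Then*
$$\lim_{R\to\infty}\big[R-T(x_0;\{Re\})\big]=\Gamma:=\max_{1\le k\le n}\Big\{\frac{\zeta_1+\dots+\zeta_k}{k}+\frac{k-1}{2}\Big\}.$$
*In particular, $d-\tau(n,d)\to(n-1)/2$ as $d\to\infty$ for each fixed $n$.*

By the classical formula for isotonic regression [14], $\Gamma$ is the first coordinate of the projection of $(\zeta_1,\dots,\zeta_n)$ onto the polyhedron
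$$\{q\in\mathbb R^n\mid q_j-q_{j+1}\ge1,\ j=1,\dots,n-1\}.$$
Thus a single-file polyhedron of the kind used in [3] governs the nonconvex problem at long range. A fleet that already sails in single file toward the target saves no time. A fleet that starts abreast saves, in the limit, the time needed to sail $n-1$ radii.

The constructive halves of Theorems 4.2 and 4.3 rest on the following statement.

**Proposition 4.5.** *There is an absolute constant $C_0\ge1$ with the following property. If*
$$0<T\le d\quad\text{and}\quad n\ge C_0\max\{1,d\}\,(d/T)^2,$$
*then some solution of (1) satisfies $|x^1(T)-x^j(0)|\ge d$ for all $j$. If also $T\ge1$, it can be chosen so that $\langle x^1(T)-x^j(0),e\rangle\ge d$ for all $j$.*

## V. Proofs of the Theorems

**Proof of Theorem 4.1.** Put $\varphi:=\operatorname{dist}(\cdot;\Omega)$ and $r_i(t):=\varphi(x^i(t))+t$. Let $S_k(t)$ be the sum of the $k$ smallest numbers $r_i(t)$, and let $\mu_k:=\min_{[0,T]}S_k$. Then $\mu_0=0$ and $\mu_1\le T$. We claim that
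$$\mu_k<S_k(0)\ \Longrightarrow\ k<n\ \text{ and }\ \mu_{k+1}-2\mu_k+\mu_{k-1}\le1.\tag{9}$$

Let $t_*>0$ be the first time at which $S_k=\mu_k$. Suppose that $k=n$, or that the $k$th and $(k+1)$st smallest values of $r_i(t_*)$ differ by more than one. Near $t_*$, the set $I$ of the $k$ nearest vehicles is then constant. Since $\varphi$ is 1-Lipschitz, no member of $I$ touches a vehicle outside $I$. For $p_i\in\partial\varphi(x^i)$, relations (2) and (6) give
$$\dot S_k=\sum_{i\in I}\big(1+\langle p_i,u^i\rangle\big)+\sum_{i<j,\ i,j\in I}\lambda_{ij}\langle p_i-p_j,x^i-x^j\rangle\ge0$$
a.e. near $t_*$. This contradicts the choice of $t_*$. Hence $k<n$ and $S_{k+1}-2S_k+S_{k-1}\le1$ at $t_*$, which proves (9).

Let $j\ge1$ be the least index with $\mu_j=S_j(0)$; it exists by (9). Summing (9) twice gives
$$\mu_k\le kT+\frac{k(k-1)}2\quad\text{for } k\le j.\tag{10}$$
Taking $k=j$ proves (7). It also gives $2d_1\le j-1+2T$, and hence (8) for $k\ge j$.

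For any set $I$ of $k$ indices, (3) yields
$$\sum_{i\in I}|\dot x^i|\le\frac12\sum_{i\in I}\big(|u^i|+|2\dot x^i-u^i|\big)\le\frac{k+\sqrt{kn}}2.$$
Therefore $\mu_k\ge kd_1-\frac T2(\sqrt{kn}-k)$. Together with (10), this proves (8) for $k<j$. ∎

**Proof of Theorem 4.2.** Take $k=\min\{n,\lfloor d\rfloor+1\}$ in (8). Then $d\le2T\sqrt{n/k}$ and $k\ge\min\{n,\max\{1,d\}\}$, so $T\ge\Theta/2$.

If $n\ge C_0\max\{1,d\}$, apply Proposition 4.5 with $T=\sqrt{C_0}\,\Theta\le d$. Otherwise, translating the fleet at unit speed gives $\tau\le d\le\sqrt{C_0}\,\Theta$. ∎

**Proof of Theorem 4.3.** Apply (8) with $\Omega=\{x^i(T)\}$. The choice $k=n$ gives $L-T\le(n-1)/2$, which suffices when $T>n$. For $T\le n$, the choice $k=\lceil(nT^2)^{1/3}\rceil$ gives $L\le(nT^2)^{1/3}+T/2$. This proves the upper bound.

The difference $L(n,T)-T$ is nondecreasing in both variables. Indeed, a motion can be prolonged by translating the fleet at unit speed, in the direction from the nearest point of the initial hull to $x^i(T)$. An extra vehicle can be left at rest far away in the opposite direction.

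Let $n\ge8C_0$ and $T_*:=n/(8C_0)$. For $1\le T\le T_*$, the number $d:=(nT^2/C_0)^{1/3}$ is at least $2T$. Proposition 4.5 gives $L-T\ge d-T\ge d/2$. For $T>T_*$, monotonicity gives $L-T\ge T_*$.

For $2\le n<8C_0$, it is enough to check that $L(2,1)>1$. Let $\nu(t)$ be a unit vector rotating at unit speed. System (2) has a solution with
$$x^1-x^2=\nu,\qquad u^1=\dot\nu,\qquad u^2=\nu,\qquad\lambda_{12}=\tfrac12.$$
Here $\dot x^1=\dot\nu+\nu/2$ has norm $\sqrt5/2>1$, and vehicle 1 is initially foremost in the direction $\dot x^1(0)$. Thus $L(2,t)>t$ for small $t>0$, and monotonicity finishes the proof. ∎

**Proof of Theorem 4.4.** For large $R$, apply (7) to the half-plane of points of height at least $R$. This gives $R-T(x_0;\{Re\})\le\Gamma$.

For the converse, call a solution of (2) on a finite interval $[0,S]$ a *maneuver* if it starts at $x_0$ and its controls $w^i$ satisfy $\langle w^i,e\rangle\le0$ and $|w^i|\le W$ for some finite $W$. Given a maneuver and a small $\kappa>0$, the arcs
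$$x^i(\kappa t)+t\sqrt{1-\kappa^2W^2}\,e$$
solve (1). If the maneuver ends with a vehicle at height $H$, this solution has a vehicle at height at least $H+t_0-\kappa W^2S$ at time $t_0=S/\kappa$. From then on, translate the fleet so that this vehicle heads straight for $Re$. Letting $R\to\infty$ and then $\kappa\to0$, we get
$$\liminf_{R\to\infty}\big[R-T(x_0;\{Re\})\big]\ge H.$$
It remains to find maneuvers with $H$ arbitrarily close to $\Gamma$.

First dilate the horizontal coordinates, perturb them to make them distinct, and dilate again until they are at least three apart. This needs no contact forces, because vehicles with equal horizontal coordinates have heights at least one apart.

Two horizontal neighbors can now exchange their horizontal coordinates without meeting the others. Let $\gamma\ge0$ be the difference of their heights. If $\gamma\ge1$, they pass freely. If $\gamma=0$, first lower one of them slightly. We keep the sum of all such lowerings below a given $\varepsilon>0$. If $0<\gamma<1$, move the two horizontally into contact. Then, up to reflection, let them follow
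$$x^\pm(t)=\bar x\pm\tfrac12(\cos t,\sin t),\qquad\arcsin\gamma\le t\le\pi/2,$$
where $\bar x$ is their midpoint. This solves (2) with $\lambda=\frac12\cot t$ and the horizontal controls $w^\pm=\mp(1/(2\sin t),0)$. Finish the exchange horizontally. The two heights have moved apart symmetrically to distance one.

Repeatedly reverse the horizontal order of the fleet by such exchanges, so that every pair is exchanged in each round. A symmetric spreading does not decrease the sum of the $k$ largest heights. It increases the sum of all pairwise height differences by at least $1-\gamma$.

If the numbers $1-\gamma$ have infinite sum, the largest height is unbounded, since the sum of the heights is bounded, and we are done. Otherwise the heights converge. Their limits are pairwise at least one apart, because each pair has this separation at some moment of every round. The largest limit $H_*$ therefore satisfies
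$$kH_*-\frac{k(k-1)}2\ge\zeta_1+\dots+\zeta_k-\varepsilon\quad\text{for all } k.$$
Hence $H_*\ge\Gamma-\varepsilon$, and finitely many rounds give $H\ge\Gamma-2\varepsilon$.

The last assertion of the theorem follows by taking all $\zeta_i=0$ and using (8) with $k=n$. ∎

## VI. A Fast Formation of Marine Surface Vehicles

This section proves Proposition 4.5. A straight row of vehicles, called the *ram*, is pushed toward the target by a zigzag of levers. Each lever multiplies the speed by about $\rho:=21/11$. The ram and the interior vehicles of the levers use no thrust. The remaining vehicles hold the fulcra in place and drive the slow end of the zigzag.

Fix the absolute constants
$$\delta:=10^{-5},\qquad K:=13\delta^{-2},\qquad\eta:=K^{-2}.$$
Given $0<T\le d$, put
$$V:=2d/T\ge2,\qquad M:=\lceil2d/\eta\rceil,\qquad m:=KM.$$
Let $J$ be the least positive integer with $\rho^{J-1}\ge2V$. Then
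$$VT\le\eta M,\qquad\rho^J\le8V.\tag{11}$$

### A. The reference tree

With $\sigma_k:=(-1)^k$, define
$$P_k:=2^kM(2\sigma_k,-8),\qquad Q_k:=2^kM(14\sigma_k,-3),\qquad z:=P_0+me.$$
The tree consists of the following segments, called *pieces*, where $0\le k<J$.

| Piece | Length | Upward unit direction |
|---|---|---|
| main strut $B_k=[P_{k+1},P_k]$ | $10\cdot2^kM$ | $a_k=(3\sigma_k,4)/5$ |
| side strut $E_k=[P_k,Q_k]$ | $13\cdot2^kM$ | $c_k=(12\sigma_k,5)/13$ |
| ram $[P_0,z]$ | $m$ | $a_{-1}=e$ |

Divide the pieces into links of unit length, and let $\bar y$ be the configuration of all the resulting vertices. The vertices at $Q_0,\dots,Q_{J-1}$ are the *pins*, and the vertex at $P_J$ is the *root*. Pieces with a common vertex meet at angles greater than $67^\circ$.

Define the nominal tensions by
$$F_{-1}:=mV,\qquad F_k:=\tfrac{20}{11}\rho^kmV\ \ (k\ge0),\qquad G_0:=\tfrac{13}{20}F_0,\qquad G_k:=\tfrac{104}{105}F_k\ \ (k\ge1).$$
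Direct substitution shows that, for $0\le k<J$,
$$F_ka_k=F_{k-1}a_{k-1}+G_kc_k,\qquad F_{k-1},G_k\in[\tfrac12F_k,F_k],\qquad|\langle a_{k-1},c_k\rangle|\le\tfrac12.\tag{12}$$

### B. The convex process

For a configuration $y$ of the vertices, let $b_\ell$ be the vector along link $\ell$, oriented away from the root. Let $\mathcal K$ be the closed convex set of configurations in which all $|b_\ell|\le1$, the pins are at their reference positions, and the root lies on the line $P_J+\mathbb Re$.

All the link inequalities can be made strict. To see this, raise each $P_k$ by $(k+1)\epsilon$ for a small $\epsilon>0$, keep the pins and $z$ fixed, and space the vertices evenly on each piece. Every piece becomes shorter. Hence the multiplier formula applies to $\mathcal K$.

Let $f$ equal $-\frac45F_{J-1}e$ at the root and zero elsewhere, and let $y(\cdot)$ solve (4) on $[0,T]$. For a.e. $t$ there are *tensions* $g_\ell=\lambda_\ell b_\ell$, with $\lambda_\ell\ge0$ and $\lambda_\ell(1-|b_\ell|)=0$, such that
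$$\dot y^v=\sum_{\ell\text{ leaving }v}g_\ell-\sum_{\ell\text{ entering }v}g_\ell\tag{13}$$
at each vertex $v$ other than the pins and the root. Denote the tensions in the first links of $B_k$, $E_k$ and the ram by $h_k$, $s_k$ and $h_{-1}$, respectively. At the root,
$$\dot y^{\rm root}=\big(\langle h_{J-1},e\rangle-\tfrac45F_{J-1}\big)e.\tag{14}$$

To apply (5), test $\bar y$ with the tension $F_ka_k$ on $B_k$, the tension $G_kc_k$ on $E_k$, and the tension $(m-j+1)Ve$ on the $j$th link of the ram. By (12), the resulting velocity is $-Ve$ at the $m$ ram vertices above $P_0$ and zero elsewhere. Therefore
$$\|\dot y(t)\|\le\sqrt m\,V\quad\text{a.e.}\tag{15}$$
The identity in (5) now gives $\frac45F_{J-1}|\dot y^{\rm root}|\le mV^2$, so
$$|\dot y^{\rm root}|\le V\rho^{1-J}\le\tfrac12.\tag{16}$$

We also have
$$|y^v(t)-\bar y^v|\le\delta M\quad\text{for all } v\text{ and all } t\in[0,T].\tag{17}$$
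Indeed, the displacements of adjacent vertices differ by at most two. If (17) failed, at least $\delta M/4$ vertices would be displaced by more than $\delta M/2$. Then $\|y(t)-\bar y\|^2>\delta^3M^3/16$. But (11) and (15) bound this quantity by $K\eta^2M^3$, which is smaller.

### C. The strings stay taut

**Lemma 6.1.** *At all times in $[0,T]$, every link has unit length and is within $1^\circ$ of its reference direction. At time $T$, every vertex lies at least $d$ lower than $z$.*

*Proof.* Fix a time at which (13)–(15) hold. Put $\varepsilon_k:=\delta(3/4)^k$, and let $B_{-1}$ denote the first $5M$ links of the ram. For $0\le k<J$, each of $B_{k-1}$, $B_k$ and $E_k$ has between $5\cdot2^kM$ and $13\cdot2^kM$ links. By (15), the speeds of any set of at most $13\cdot2^kM$ vertices have sum at most
$$\sqrt{13\cdot2^kMm}\;V=\delta\,2^{k/2}mV\le\varepsilon_kF_k.\tag{18}$$
Here we used $\sqrt2<3\rho/4$.

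Consider one of these three strings, with reference direction $a$, and let $g$ be one of its tensions. By (13) and (18), each tension $g_\ell$ on the string satisfies $|g_\ell-g|\le\varepsilon_kF_k$. Complementarity gives $g_\ell=|g_\ell|b_\ell$, and so
$$\big||g|b_\ell-g\big|\le2\varepsilon_kF_k.$$
By (17), the average of the $b_\ell$ along the string differs from $a$ by at most $\delta2^{-k}\le\varepsilon_k$. Averaging the last inequality yields
$$\big|g-|g|a\big|\le\varepsilon_k(2F_k+|g|).\tag{19}$$

Sum (13) over $P_k$ and the interior vertices of $B_k$. By (18), we get $|h_{k-1}+s_k-h_k|\le\varepsilon_kF_k$. Combining this with (19) gives
$$\big||h_{k-1}|a_{k-1}+|s_k|c_k-|h_k|a_k\big|\le\varepsilon_k\big(7F_k+|h_{k-1}|+|s_k|+|h_k|\big).\tag{20}$$
Set
$$\theta_k:=|h_k|/F_k,\qquad\beta_k:=|s_k|/G_k,\qquad\Delta_k:=|\theta_{k-1}-\theta_k|+|\beta_k-\theta_k|.$$
By (12), the left side of (20) equals
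$$\big|(\theta_{k-1}-\theta_k)F_{k-1}a_{k-1}+(\beta_k-\theta_k)G_kc_k\big|,$$
and this is at least $F_k\Delta_k/4$. The right side is at most $\varepsilon_kF_k(7+3\theta_k+\Delta_k)$. Hence
$$\Delta_k\le8\varepsilon_k(7+3\theta_k).\tag{21}$$

At the root, (14), (18) and (19) give $\frac45|\theta_{J-1}-1|\le\delta(3+\theta_{J-1})$. Thus $|\theta_{J-1}-1|\le6\delta$. Whenever $\theta_k\le2$, estimate (21) gives $\Delta_k\le104\varepsilon_k$. Since $\sum_k\varepsilon_k\le4\delta$, downward induction shows that all the $\theta_k$, including $\theta_{-1}$, and all the $\beta_k$ lie within $422\delta$ of one.

By (18) and (19), every tension on a main or side strut now differs from its nominal vector, $F_ka_k$ or $G_kc_k$, by less than one percent of that vector's norm. The same holds for $h_{-1}$ and $mVe$. These tensions are nonzero, so their links have unit length and are within $1^\circ$ of the reference directions. Continuity extends this conclusion to all times. Lemma 3.1 with $g_1=h_{-1}$ covers the other links of the ram.

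Finally, let $y_1,\dots,y_m$ be the ram vertices above $P_0$. Their mean height decreases at the rate $\langle h_{-1},e\rangle/m\ge V/2$. It therefore drops by at least $d$ on $[0,T]$. We have $\langle y_m-y_j,e\rangle\le m-j$, with equality at time zero, so the tip $y_m$ drops by at least $d$ as well. The tip remains the highest vertex of the ram. All other vertices have negative height by (17), whereas $z$ has height $(K-8)M\ge d$. ∎

### D. Reversing time

Place a vehicle at each vertex and set $x^v(t):=y^v(T-t)$. By Lemma 6.1, linked vehicles touch. Equation (13) becomes (2) with $u^v=0$ and the same multipliers. The tip of the ram arrives at $z$ at time $T$, and all these vehicles start at least $d$ lower than $z$.

We must still balance the contact forces on the pins and the root. Let $w(t)$ be the position of one of these vehicles. Give it the index $k$ if it is the pin $Q_k$, and the index $k=J$ if it is the root. By the tension estimates above, the force it receives from its strut is
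$$\phi_1\nu_1+\phi_2\nu_2,\qquad0\le\phi_1,\phi_2\le2F_k.$$
Here $\nu_1=(\sigma_k,0)$, while $\nu_2=e$ for a pin and $\nu_2=-e$ for the root. Give this vehicle the control $\dot w$. Cancel each component $\phi\nu$ by a support that translates with $w$. We use two kinds of supports.

*Columns.* Put $p=\lceil8F_k\rceil$ vehicles at $w+j\nu$, $1\le j\le p$, each with the control $\dot w-(\phi/p)\nu$. Give the $j$th contact the multiplier $(p-j+1)\phi/p$. Then (2) holds along the column, and the column exerts the force $-\phi\nu$ on $w$.

*Feathers.* Put $p=\lceil\sqrt{8F_k}\,\rceil$, and let $\nu_\pm$ be $\nu$ rotated by $\pm60^\circ$. The *spine* consists of vehicles at $w+j\nu$, $1\le j\le2p$, with the control $\dot w$. The *barbs* consist of vehicles at
$$w+j\nu+i\nu_\pm,\qquad p<j\le2p,\quad1\le i\le p,$$
with the controls $\dot w-(\phi/p^2)\nu_\pm$. Each barb acts as a column and exerts the force $-(\phi/p)\nu_\pm$ on the spine. Give the $j$th contact of the spine the multiplier $\phi\min\{1,(2p-j+1)/p\}$. Since $\nu_++\nu_-=\nu$, equation (2) holds, and the feather exerts the force $-\phi\nu$ on $w$.

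Use columns if $T<1$ and feathers if $T\ge1$. By (16), all the controls have norm at most $3/4$. The columns of the pins are stationary subsets of $\mathbb Z^2$ lying on distinct horizontal and vertical lines. Where two of them cross, use a single vehicle and add its two controls. The sum has norm at most $1/2$, and (2) is preserved by linearity.

### E. Nonoverlapping and the number of vehicles

We first compare parts of the formation that have no common vertex. In coordinates $(\xi,\zeta)$ measured in units of $2^kM$, the reference pieces satisfy
$$B_k\subset\{|\xi|\le4,\ -16\le\zeta\le-8\},\qquad E_k\subset\{2\le\sigma_k\xi\le14,\ -8\le\zeta\le-3\}.$$
The pin $Q_k$ and its columns lie in $W_k:=\{\sigma_k\xi\ge14,\ \zeta\ge-3\}$. In the reference position, the root and its columns lie in $W_J:=\{\zeta\le-8\}$, in units of $2^JM$. The ram has abscissa $2M$ and height at least $-8M$. Comparing these coordinate ranges gives three facts.

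1. Pieces without a common vertex are at least $4M$ apart.
2. Each $W_k$ is at least $4\cdot2^kM$ from every piece not ending at the corresponding pin or root.
3. The set $W_J$ is at least $4\cdot2^JM$ from the other $W_k$.

If $T\ge1$, then $V\le\eta M$ by (11), and so $F_k\le2K\eta\,4^kM^2$. A feather therefore lies within distance
$$3p\le24\sqrt{K\eta}\;2^kM\le2^kM$$
of its pin or root. The disks of these radii about the $Q_k$ and $P_J$ are at least $3M$ from one another and from the nonincident pieces. Their points have height at most $-2M$. By (17), all these separations remain greater than one during the motion.

Next consider parts that have a common vertex. We use the fact that two points, each at distance at least one from a third point and seen from it at an angle of at least $60^\circ$, are at least one apart.

By Lemma 6.1, a nonempty sum of consecutive links of a piece has norm at least one and lies within $1^\circ$ of the reference direction. This rules out overlaps within a piece and between adjacent pieces. A strut leaves its pin or root at more than $90^\circ$ from both $\nu_1$ and $\nu_2$, while each support lies within $30^\circ$ of its axis. This rules out overlaps between a strut and its supports.

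A feather is a set of distinct points of a unit triangular lattice. The stationary columns lie in one unit square lattice, and the two columns of the root lie in another. It remains to compare the two feathers at the same vertex. Their axes are perpendicular, so a spine is at least $60^\circ$ from the other feather. Their barb vehicles are at least $30^\circ$ apart and at distance at least two from the vertex, hence at least one apart. Thus $x(t)\in A$ for all $t$, and $x(\cdot)$ solves (1).

The feathers and the columns of the root have negative height, so they stay at least $d$ lower than $z$. The stationary columns stay at horizontal distance at least $12M\ge d$ from $z$. Taking the tip of the ram as vehicle 1, we obtain both distance assertions of Proposition 4.5.

The tree has at most $m+23\cdot2^JM$ vertices. The supports use
$$O\Big(\sum_{k\le J}F_k\Big)=O(\rho^JmV)$$
vehicles. Since $2<\rho^2$, estimate (11) bounds the total by an absolute multiple of $MV^2$, and hence by $C_0\max\{1,d\}(d/T)^2$. Any further vehicles can be left at rest far below the formation. This proves Proposition 4.5. ∎

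## VII. Concluding Remarks

For identical frictionless disks with free headings, we have found the order of the best first-arrival time for every fleet size and distance. We have also found the order of the largest advance for $n\ge2$ and $T\ge1$, and the exact long-range saving for every formation. The fast motions use specially prepared formations and open-loop controls, and we have not tried to optimize the constants.

The restriction $T\ge1$ in Theorem 4.3 is used to fit the supports behind the ram. For shorter times our columns may extend past the target on both sides. This is allowed in Theorem 4.2, but it enlarges the initial convex hull. The order of $L(n,T)$ for $T\ll1$, uniformly in $n$, remains open. So does the analogue of Theorem 4.4 for vehicles with different radii and speeds.
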